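# Optimal Node Selection for the Convex Optimization Approach to Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang's convex optimization approach to dynamic programming stores a convex value function at $M$ nodes of an $n$-dimensional domain. Its error bound per stage has order $LM^{-1/n}$, where $L$ is a Lipschitz constant, and is void for non-Lipschitz value functions. In this paper, the approximate Bellman operator is kept, and the nodes are selected by auxiliary optimization problems. These problems are convex for linear systems with convex costs. For $n\ge3$ and *every* modulus of continuity $\omega$, we determine the smallest worst-case error attainable with $M$ nodes on a cube, up to factors depending only on $n$. We attain it, for both the value function and the control policy, by solving $O(M\log M)$ problems per stage. For Lipschitz value functions of unit range, the bound becomes $(\log 2L)^{2-2/n}M^{-2/n}$. The rate $M^{-2/n}$ persists for all Hölder value functions, and it holds for a modulus $\omega$ exactly when $\int_0^1\omega(z)^{n/2}\log^{n-2}(1/z)\,dz/z<\infty$.

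## 1. Introduction

Dynamic programming (DP) in a continuous state space requires a finite representation of the value function. Yang [1] stores it at finitely many nodes and writes each successor state as a convex combination of those nodes. The weights are optimized together with the control, so the action space is not discretized. The main result of [1] (Theorems 1 and 2) concerns convex optimal value functions $v_t^\star$ and a grid of mesh size $\delta$. It states that the computed functions $\hat v_t$ satisfy
$$0\le \hat v_t-v_t^\star\le\sum_{k=t+1}^K L_k\delta, \tag{1.1}$$
where $L_k$ is the Lipschitz constant of $v_k^\star$. The associated policy obeys the same bound if the $\hat v_t$ are also convex. On a cube with $M$ nodes, $\delta$ has order $M^{-1/n}$. The constants $L_k$ can grow exponentially with the horizon. They can also be infinite under the hypotheses of [1], as the terminal cost $-\sqrt{x_1}$ on $[0,1]^n$ shows.

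Related methods fall into two groups. The first fixes the nodes in advance. It includes the procedures of Bertsekas [2] and the conjugate-domain method of Kolarijani and Mohajerin Esfahani [3], which have first-order bounds under Lipschitz conditions. Santos and Vigo-Aguiar [4] obtained second order for twice differentiable value functions. Convexity cannot replace smoothness here: Bonito *et al.* [5] showed that $M$ fixed samples recover Lipschitz convex functions with uniform error no better than order $M^{-1/n}$.

The second group selects points adaptively, as in dual dynamic programming and its inner approximation variant [6]. Lan [7], Zhang and Sun [8] and Leclère [9] proved complexity bounds containing the $n$th power of a Lipschitz constant divided by the accuracy. The method of [8] admits non-Lipschitz value functions, provided that an exact Lipschitz penalty exists. Barros and Guigues [10] obtained dimension-free bounds under strong convexity, with exponential dependence on the horizon. Halman and Nannicini [11] obtained polylogarithmic dependence on the Lipschitz constant for scalar states.

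Our method belongs to the second group and borrows several ideas from approximation theory. The exponent $2/n$ for one Lipschitz convex function is due to Dudley [12] and Bronshtein and Ivanov [13]. Our quadratic penalties are their projection construction, written in the coordinates of Minty [14]. The uniform entropy bound of Guntuboyina and Sen [15] has this exponent and is polynomial in the Lipschitz constant. That constant is removed in [15, 16] by refining near the boundary, but only for $L^p$ norms with $p<\infty$. Geometric grids are standard in multiobjective approximation [17, 18]. Our lower bound uses the corner geometry that produces powers of logarithms in cap coverings of polytopes [19].

We make three contributions.

First, we replace $L_k\delta$ in (1.1) by an explicit quantity $e(\omega_k,M)$, determined by a modulus of continuity $\omega_k$ of $v_k^\star$. This bound is finite and tends to zero for every problem covered by the hypotheses of [1]. Suppose, for example, that $v_k^\star$ is $L_k$-Lipschitz with oscillation $V_k$ on a box of diameter $D_k$, and that $n\ge3$. Then the bound reads
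$$0\le \hat v_t-v_t^\star\le C_n\sum_{k=t+1}^K V_k\Big(1+\log_2\frac{L_kD_k}{V_k}\Big)^{2-2/n}M^{-2/n}. \tag{1.2}$$

Second, we prove that for $n\ge3$ no choice of nodes improves on $e(\omega,M)$ in the worst case, whatever the modulus. In particular, the power of the logarithm in (1.2) is exact.

Third, we identify the precise amount of continuity needed for the rate $M^{-2/n}$, and we find the optimal rates below that threshold. To our knowledge, these sharp bounds are new even for the approximation of a single convex function.

Section 2 describes the problem and defines $e(\omega,M)$. Section 3 presents the node selection and its error bounds. Section 4 proves the lower bound, and Section 5 evaluates the rates in examples.

## 2. The Setup

### 2.1 Notation

The symbols $C_n$ and $c_n$ denote positive constants that depend only on $n$ and may change between lines. We write $\asymp$ for equality up to such factors.

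A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that satisfies $\omega(0)=0$ and equals a constant $V>0$ on $[1,\infty)$. By concavity, $\omega(\kappa z)\le\kappa\omega(z)$ for $\kappa\ge1$. A function $v$ on a compact convex set of Euclidean diameter $D>0$ *has modulus* $\omega$ if
$$|v(x)-v(x')|\le\omega(\|x-x'\|/D)\quad\text{for all }x,x'.$$
Every continuous function on such a set has a modulus. If it is nonconstant, one can take the least concave majorant of its rescaled modulus of continuity.

For $b\ge0$, let $\rho(b):=\sup_{z\ge0}[\omega(z)-bz]$. This function is nonnegative and nonincreasing. Since $\omega(z)-bz\le0$ for $z\ge V/b$, we have
$$\rho(b)\le\omega(V/b)\qquad(b>0). \tag{2.1}$$

### 2.2 Dynamic Programming Problems

The state $x_t\in\mathcal X\subseteq\mathbb R^n$ evolves by $x_{t+1}=f(x_t,u_t,\xi_t)$, with $u_t\in\mathcal U(x_t)$ and i.i.d. disturbances $\xi_t$. We minimize $\mathbb E[\sum_{t<K}r(x_t,u_t)+q(x_K)]$. The following conditions are implied by the standing assumptions of [1].

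**Assumption 1.**

1. The sets $\mathcal U(x)$ are nonempty and compact, and $x\mapsto\mathcal U(x)$ is upper semicontinuous.
2. The costs $r$ and $q$ are lower semicontinuous, and they are bounded when $x$ ranges over a compact set. The map $f$ is continuous in $(x,u)$.
3. The disturbance takes values $\xi^{[1]},\dots,\xi^{[N]}$ with probabilities $p_1,\dots,p_N$.
4. There are polytopes $\mathcal Z_0,\dots,\mathcal Z_K\subseteq\mathcal X$ such that $f(x,u,\xi^{[s]})\in\mathcal Z_{t+1}$ for all $x\in\mathcal Z_t$, $u\in\mathcal U(x)$ and $s$.

The domains in [1] are polytopes because they are convex hulls of finitely many nodes. We disregard domains consisting of one point, on which no approximation error occurs. The optimal value functions on the $\mathcal Z_t$ satisfy $v_K^\star=q$ and $v_t^\star=T_tv_{t+1}^\star$, where
$$(T_tv)(x):=\min_{u\in\mathcal U(x)}\Big[r(x,u)+\sum_sp_sv(f(x,u,\xi^{[s]}))\Big].$$
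The operator $T_t$ is monotone and commutes with the addition of constants. By Berge's theorem, it maps bounded lower semicontinuous functions to functions of the same kind.

A finite convex function on a polytope is upper semicontinuous [20, Theorem 10.2]. Therefore, whenever $v_t^\star$ is convex, it is continuous and has a modulus.

### 2.3 State Space Discretization

We write $\mathcal Z_t$ as a union of $J_t$ simplices, each the convex hull of $n+1$ points. For a box, we can take $J_t=n!$.

A *node set* for a polytope $\mathcal Z$ is a finite set $X=\{x^{[1]},\dots,x^{[M]}\}$ whose convex hull is $\mathcal Z$. Let $\Delta$ be the probability simplex in $\mathbb R^M$, and define
$$(\mathcal I_Xv)(x):=\min\Big\{\sum_i\gamma_iv(x^{[i]}):\ \gamma\in\Delta,\ \sum_i\gamma_ix^{[i]}=x\Big\}.$$
This function is convex and piecewise affine. If $v$ is convex, then $\mathcal I_Xv\ge v$.

Given a node set $X_{t+1}$ for $\mathcal Z_{t+1}$, Yang's operator is $\hat T_t=T_t\mathcal I_{X_{t+1}}$. Explicitly,
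$$\begin{aligned}(\hat T_tv)(x)=\min_{u\in\mathcal U(x),\ \gamma_s\in\Delta}\ & r(x,u)+\sum_{s,i}p_s\gamma_{s,i}v(x^{[i]})\\ \text{s.t. }\ &f(x,u,\xi^{[s]})=\sum_i\gamma_{s,i}x^{[i]}\quad\text{for all }s.\end{aligned} \tag{2.2}$$
We allow the node sets of different stages to be unrelated.

### 2.4 The Rate Function

For a modulus $\omega$, set
$$\sigma_a:=\omega\big(2^{1-2^a}\big),\qquad a=0,1,2,\dots$$
Thus $\sigma_0=V$ and $\sigma_a\downarrow0$. For $\varepsilon>0$, define
$$\Phi(\varepsilon):=\begin{cases}\displaystyle\sum_{a:\,\sigma_a\ge\varepsilon}2^{a(n-1)}(\sigma_a/\varepsilon)^{n/2},&n\ge3,\\[3mm] \displaystyle\Big(\sum_{a:\,\sigma_a\ge\varepsilon}\sqrt{(a+1)^{n-1}2^a\sigma_a/\varepsilon}\Big)^n,&n\le2.\end{cases} \tag{2.3}$$
The rate function is
$$e(\omega,M):=\inf\{\varepsilon>0:\Phi(\varepsilon)\le M\}.$$
The sums in (2.3) are finite. Moreover, $\Phi(\varepsilon)=0$ for $\varepsilon>V$, and $\Phi(\varepsilon)\ge(V/\varepsilon)^{n/2}$ otherwise. Hence $0<e(\omega,M)\le V$, and $e(\omega,M)\to0$ as $M\to\infty$. For $\kappa\ge1$, the definitions give
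$$\Phi(\kappa\varepsilon)\le\kappa^{-n/2}\Phi(\varepsilon),\qquad e(\omega,M/\kappa)\le\kappa^{2/n}e(\omega,M). \tag{2.4}$$

## 3. Convex Value Functions

### 3.1 Selection of the Nodes

Let $\mathcal Z$ be a polytope given as a union of $J$ simplices, and let $w:\mathcal Z\to\mathbb R$ be bounded and lower semicontinuous. Given a modulus $\omega$ and a tolerance $\varepsilon>0$, we construct a node set $X(w,\omega,\varepsilon)$.

If $\varepsilon>V$, we take the vertices of the simplices. Suppose from now on that $\varepsilon\le V$, and let $A$ be the largest $a$ with $\sigma_a\ge\varepsilon$.

Let $Y:=\{y\in\mathbb R_+^n:\sum_iy_i\le1\}$. For each simplex and each of its vertices $x^0$, list the other vertices as $x^1,\dots,x^n$, and define the *chart*
$$\chi(y):=x^0+\sum_iy_i(x^i-x^0),\qquad y\in Y.$$
The construction is carried out separately in each of these $(n+1)J$ charts.

In the application, $w$ is a computed value function. It need not have modulus $\omega$, so we first regularize it. For $S\subseteq\{1,\dots,n\}$, let $y^S$ be $y$ with the coordinates in $S$ set to zero. Define
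$$g(y):=\max_S\Big[w(\chi(y^S))-\sum_{i\in S}\omega(y_i)\Big]. \tag{3.1}$$
The function $g$ is bounded and lower semicontinuous, and $g\ge w\circ\chi$. Comparing the term $S$ at $y^{\{i\}}$ with the term $S\cup\{i\}$ at $y$, we obtain
$$g(y^{\{i\}})\le g(y)+\omega(y_i). \tag{3.2}$$

The nodes will minimize $g$ plus separable convex penalties. Set $b_k:=V2^k$ for $k\in\mathbb Z$. We divide the *levels* $k\ge0$ into groups
$$\mathcal L_a:=\{2^a-1,\dots,2^{a+1}-2\},\qquad|\mathcal L_a|=2^a.$$
For a positive integer $m$, let $\mathcal Q_{k,m}$ consist of the quadratics
$$z\mapsto\frac\varepsilon2\Big(\frac{b_kz}{m\varepsilon}-j\Big)^2,\qquad j=-m,\dots,m,$$
together with the function $Q_\infty$ that equals $0$ at $z=0$ and $+\infty$ elsewhere.

A *type* is a tuple $(a_j,m_j)_{j=1}^n$ such that
$$0\le a_j\le A,\qquad m_j\in\{1,2,4,\dots\},\qquad m_j^2\varepsilon\le16\sigma_{a_j}. \tag{3.3}$$

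**Algorithm 1 (Node selection in one chart).** For each type, do the following.

1. Set $\theta_j:=\sigma_{a_j}/(2^{a_j}m_j^2\varepsilon)$. Choose an index $i$ minimizing $\theta_i$, and set $\tau:=m_i^2\varepsilon/32$.
2. For each choice of penalties $Q_j\in\bigcup_{k\in\mathcal L_{a_j}}\mathcal Q_{k,m_j}$, $j\ne i$, define
$$F(y):=g(y)+\sum_{j\ne i}Q_j(y_j),\qquad H(b):=\min_{y\in Y}[F(y)+by_i],$$
and perform Steps 3 and 4.
3. Mark the largest level of $\mathcal L_{a_i}$. Also mark each $k\in\mathcal L_{a_i}$ such that $\lfloor H(b_k)/\tau\rfloor>\lfloor H(b_{k-2})/\tau\rfloor$.
4. For each marked $k$, output a minimizer over $Y$ of $F(y)+b_{k-1}y_i$. Also output a minimizer of $F(y)+Q(y_i)$ for each $Q\in\mathcal Q_{k,m_i}$.

All these minima are attained, since the objectives are lower semicontinuous and finite at $0$. Let $X(w,\omega,\varepsilon)$ be the set of points $\chi(y)$ over all charts and outputs. Using $Q_\infty$ in every coordinate produces $y=0$. Hence all simplex vertices are included, and we obtain a node set.

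The first lemma says that the outputs nearly minimize $g$ under every nonnegative linear perturbation, however large.

**Lemma 1.** *For every $\mu\in\mathbb R_+^n$, some output $y$ of Algorithm 1 satisfies*
$$g(y)+\mu\cdot y\le\min_{y'\in Y}[g(y')+\mu\cdot y']+6n\varepsilon.$$

*Proof.* Let $h$ be the minimum on the right, attained at $y^*$. We first assign a type to $(\mu,y^*)$.

Comparing $y^*$ with $(y^*)^{\{j\}}$ and using (3.2) gives
$$\mu_jy_j^*\le\omega(y_j^*)\le V.$$
Let $k_j$ be the least level with $\mu_j\le b_{k_j}$, and define $a_j$ by $k_j\in\mathcal L_{a_j}$. If $k_j\ge1$, then $\mu_j>b_{k_j}/2$, and so $y_j^*\le2^{1-k_j}$. Since $k_j\ge2^{a_j}-1$, it follows that
$$\omega(y_j^*)\le2\sigma_{a_j},\qquad b_{k_j}y_j^*\le4\sigma_{a_j}. \tag{3.4}$$
These inequalities also hold when $k_j=0$, because $b_0=\sigma_0=V$.

Let $S:=\{j:a_j>A\}$ and $\bar y:=(y^*)^S$. By (3.2) and (3.4),
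$$g(\bar y)+\mu\cdot\bar y\le h+2n\varepsilon.$$
For $j\in S$, redefine $a_j:=A$ and $k_j:=\max\mathcal L_A$, and set $m_j:=1$ and $Q_j:=Q_\infty$. For $j\notin S$, let $m_j\ge1$ be the least power of two with $b_{k_j}\bar y_j\le m_j^2\varepsilon$. By (3.4), these choices satisfy (3.3).

For $j\notin S$, both $b_{k_j}\bar y_j/(m_j\varepsilon)$ and $m_j\mu_j/b_{k_j}$ lie in $[0,m_j]$. Let $\iota_j$ be an integer nearest to the first minus the second. Let $Q_j\in\mathcal Q_{k_j,m_j}$ be the quadratic with index $\iota_j$. Completing the square shows that $Q_j(z)-\mu_jz$ differs by a constant from
$$E_j(z):=\frac\varepsilon2\Big(\frac{b_{k_j}z}{m_j\varepsilon}-\frac{m_j\mu_j}{b_{k_j}}-\iota_j\Big)^2.$$
For $j\in S$, the same statement holds with $E_j:=Q_\infty$. In both cases, $E_j\ge0$ and $E_j(\bar y_j)\le\varepsilon/8$. Setting $\zeta:=3n\varepsilon$, we have
$$g(\bar y)+\mu\cdot\bar y+\sum_jE_j(\bar y_j)\le h+\zeta. \tag{3.5}$$

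Consider the pass of Algorithm 1 with this type, its index $i$, and the penalties $Q_j$ for $j\ne i$. Write $k:=k_i$.

Suppose that $k$ is marked. Then some output minimizes $F(y)+Q_i(y_i)$. It therefore minimizes $g(y)+\mu\cdot y+\sum_jE_j(y_j)$, and the claim follows from (3.5).

Suppose now that $k$ is unmarked. The largest level of a group is always marked, so $i\notin S$ and $k\ge1$. Thus $b_k/2<\mu_i\le b_k$. There is a constant $\kappa$ such that, for all $y$,
$$F(y)+\mu_iy_i=g(y)+\mu\cdot y+\sum_{j\ne i}E_j(y_j)+\kappa.$$
Together with (3.5), this gives
$$h+\kappa\le H(\mu_i)\le F(\bar y)+\mu_i\bar y_i\le h+\kappa+\zeta. \tag{3.6}$$
Let $k'$ be the first marked level above $k$. The function $H$ is nondecreasing, so $\lfloor H/\tau\rfloor$ is constant on $[b_{k-2},b_{k'-1}]$. This interval contains $\mu_i$. Therefore,
$$H(\mu_i)<H(b_{k-2})+\tau,\qquad H(b_{k'-1})<H(\mu_i)+\tau. \tag{3.7}$$

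We claim that $\tau\le\zeta$. This is clear if $m_i=1$. If $m_i>1$, minimality of $m_i$ gives $b_k\bar y_i>m_i^2\varepsilon/4=8\tau$. Since $\mu_i-b_{k-2}\ge b_k/4$, (3.6) yields
$$H(b_{k-2})\le F(\bar y)+\mu_i\bar y_i-\tfrac14b_k\bar y_i\le H(\mu_i)+\zeta-2\tau.$$
The first inequality in (3.7) now proves the claim.

Finally, let $y$ be the output that minimizes $F(y)+b_{k'-1}y_i$. By (3.6) and (3.7),
$$g(y)+\mu\cdot y+\kappa\le F(y)+\mu_iy_i\le H(b_{k'-1})\le h+\kappa+2\zeta.\qquad\blacksquare$$

The next lemma counts the outputs. Its proof is in Appendix A.

**Lemma 2.** *Algorithm 1 has at most $C_n\Phi(\varepsilon)$ outputs. It can be executed by solving at most $C_n(A+1)\Phi(\varepsilon)$ minimization problems over $Y$.*

### 3.2 Error Bound and Convergence

We begin with a one-stage bound. It assumes regularity only of a majorant of $w$, which allows the errors of successive stages to be added.

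**Proposition 1.** *There is a constant $\Gamma_n\ge1$, depending only on $n$, such that $X:=X(w,\omega,\varepsilon)$ satisfies*
$$|X|\le J\max\{n+1,\Gamma_n\Phi(\varepsilon)\}.$$
*Moreover, if $\phi\ge w$ has modulus $\omega$, then $\mathcal I_Xw\le\phi+6n\varepsilon$ on $\mathcal Z$.*

*Proof.* If $\varepsilon>V$, then $|X|\le(n+1)J$ and $\mathcal I_Xw\le\max\phi\le\phi+V$. Suppose that $\varepsilon\le V$. The cardinality bound follows from Lemma 2.

Setting $y_i$ to zero moves $\chi(y)$ by at most $Dy_i$, where $D$ is the diameter of $\mathcal Z$. Hence
$$w(\chi(y^S))\le\phi(\chi(y^S))\le\phi(\chi(y))+\sum_{i\in S}\omega(y_i).$$
Thus $g\le\phi\circ\chi$ in every chart.

Fix $x\in\mathcal Z$. By linear programming duality, there is an affine function $l$ with $l\le w$ on $X$ and $l(x)=(\mathcal I_Xw)(x)$. Take a simplex containing $x$, and use the chart based at a vertex where $l$ is largest. Then $x=\chi(y^0)$ for some $y^0\in Y$, and
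$$l(\chi(y))=l(\chi(0))-\mu\cdot y$$
for some $\mu\ge0$. For the output $y$ supplied by Lemma 1,
$$l(\chi(0))\le w(\chi(y))+\mu\cdot y\le g(y)+\mu\cdot y\le g(y^0)+\mu\cdot y^0+6n\varepsilon.$$
Subtracting $\mu\cdot y^0$ gives $l(x)\le\phi(x)+6n\varepsilon$. $\blacksquare$

Let $\omega_t$ be a modulus of $v_t^\star$, and let $M_t\ge(n+1)J_t$ be a node budget. Set
$$\varepsilon_t:=2\Gamma_n^{2/n}e(\omega_t,M_t/J_t).$$
Starting from $\hat v_K:=q$, define
$$X_t:=X(\hat v_t,\omega_t,\varepsilon_t),\qquad\hat v_{t-1}:=\hat T_{t-1}\hat v_t,\qquad t=K,\dots,1. \tag{3.8}$$
Each $\hat v_t$ is bounded and lower semicontinuous, so the recursion is well defined.

**Theorem 1 (Error Bound for the Value Function).** *Let Assumption 1 hold, and let every $v_t^\star$ be convex. Then (3.8) uses at most $M_t$ nodes at stage $t$, and on $\mathcal Z_t$,*
$$0\le\hat v_t-v_t^\star\le\mathcal E_t:=12n\Gamma_n^{2/n}\sum_{k=t+1}^Ke(\omega_k,M_k/J_k).$$
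*In particular, $\hat v_t\to v_t^\star$ uniformly as the budgets tend to infinity.*

*Proof.* Let $\Phi_t$ be the function (2.3) for $\omega_t$. By definition, $\Phi_t(2e(\omega_t,M_t/J_t))\le M_t/J_t$. Hence (2.4) gives $\Gamma_n\Phi_t(\varepsilon_t)\le M_t/J_t$, and Proposition 1 gives $|X_t|\le M_t$.

The error bound holds at $t=K$. Assume that it holds at some $t\ge1$. Convexity gives
$$v_t^\star\le\mathcal I_{X_t}v_t^\star\le\mathcal I_{X_t}\hat v_t.$$
Proposition 1, applied with $\phi=v_t^\star+\mathcal E_t$, gives
$$\mathcal I_{X_t}\hat v_t\le v_t^\star+\mathcal E_t+6n\varepsilon_t=v_t^\star+\mathcal E_{t-1}.$$
Applying $T_{t-1}$ to these inequalities proves the bound at $t-1$. $\blacksquare$

Call a policy $\hat\pi$ *greedy* if $\hat\pi_t(x)$ is an optimal control in (2.2) with $v=\hat v_{t+1}$. Write
$$(T^{\hat\pi_t}v)(x):=r(x,\hat\pi_t(x))+\sum_sp_sv(f(x,\hat\pi_t(x),\xi^{[s]})).$$
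The cost-to-go of $\hat\pi$ satisfies $v_K^{\hat\pi}=q$ and $v_t^{\hat\pi}=T^{\hat\pi_t}v_{t+1}^{\hat\pi}$. The second part of the next proof is the argument of [1, Lemma 1].

**Theorem 2 (Error Bound for the Policy).** *Under the hypotheses of Theorem 1, every greedy policy satisfies $0\le v_t^{\hat\pi}-v_t^\star\le(K-t)\mathcal E_t$. If the functions $\hat v_t$ are also convex, then*
$$0\le v_t^{\hat\pi}-v_t^\star\le\mathcal E_t\quad\text{on }\mathcal Z_t.$$

*Proof.* Optimality gives $v_t^\star\le v_t^{\hat\pi}$. Greediness means that
$$T^{\hat\pi_t}\mathcal I_{X_{t+1}}\hat v_{t+1}=\hat v_t.$$
Since $v_{t+1}^\star\le\mathcal I_{X_{t+1}}\hat v_{t+1}$, we obtain $T^{\hat\pi_t}v_{t+1}^\star\le v_t^\star+\mathcal E_t$. Backward induction gives
$$v_t^{\hat\pi}-v_t^\star\le\sum_{k=t}^{K-1}\mathcal E_k\le(K-t)\mathcal E_t.$$

If $\hat v_{t+1}$ is convex, then $\hat v_{t+1}\le\mathcal I_{X_{t+1}}\hat v_{t+1}$, and so $T^{\hat\pi_t}\hat v_{t+1}\le\hat v_t$. Backward induction now gives $v_t^{\hat\pi}\le\hat v_t$, and Theorem 1 applies. $\blacksquare$

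### 3.3 Implementation by Convex Programs

The following sufficient condition for convexity is the one used in [1].

**Assumption 2 (Linear-Convex Control).** The set $\{(x,u):x\in\mathcal X,\ u\in\mathcal U(x)\}$ is convex. The map $f$ is affine in $(x,u)$, and $r$ and $q$ are convex.

**Proposition 2.** *Under Assumptions 1 and 2, all $v_t^\star$ and $\hat v_t$ are convex. The set $X_t$ and the values of $\hat v_t$ on it can be computed by solving at most $C_nM_t\log(2M_t)$ convex programs.*

*Proof.* Convexity of the value functions follows by partial minimization of jointly convex functions.

Each problem in Algorithm 1 minimizes $g(y)+P(y)$, where $P$ is a separable convex penalty. For $t<K$, introduce a scalar $\eta$ and one copy $(u^S,\gamma^S)$ of the variables of (2.2) for each $S\subseteq\{1,\dots,n\}$. The problem is equivalent to minimizing $\eta+P(y)$ over $y\in Y$, subject to two conditions for every $S$. The pair $(u^S,\gamma^S)$ must be feasible in (2.2) at $x=\chi(y^S)$, and
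$$r(\chi(y^S),u^S)+\sum_{s,i}p_s\gamma^S_{s,i}\hat v_{t+1}(x^{[i]})-\sum_{j\in S}\omega_t(y_j)\le\eta.$$
These constraints are convex, because $y\mapsto\chi(y^S)$ is affine and $\omega_t$ is concave. For $t=K$, the first two terms are replaced by $q(\chi(y^S))$.

If $\varepsilon_t>\omega_t(1)$, no selection problem is solved. Otherwise, $2^{A/2}\le\Phi_t(\varepsilon_t)\le M_t/J_t$. Lemma 2 then bounds the number of problems over all charts by $C_nM_t\log(2M_t)$. The nodal values require at most $M_t$ further instances of (2.2). $\blacksquare$

**Remark 1.** A selection problem is about $2^n$ times as large as (2.2). Without Assumption 2, it may be nonconvex and must be solved globally. The moduli are inputs to the method, and any valid upper estimates may be used. For example, an oscillation bound $V$ and a Lipschitz bound $L\ge V/D$ give $\omega(z)=\min\{LDz,V\}$.

## 4. Optimality of the Error Bound

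We now show that Theorems 1 and 2 cannot be improved by any other choice of nodes, even one made with full knowledge of the problem.

### 4.1 A Convex Function with Many Separated Tangents

**Lemma 3.** *Let $n\ge3$, let $\omega$ be a modulus, and let $0<\varepsilon\le V$. There are a convex function $\phi$ on $[0,1]^n$ with modulus $\omega$, a number $\eta\ge c_n\varepsilon$, and $N\ge c_n\Phi(\varepsilon)$ affine functions $l_1,\dots,l_N$ such that*
$$\min_{[0,1]^n}(\phi-l_s)=0,\qquad(\phi-l_s)+(\phi-l_{s'})\ge2\eta\quad(s\ne s'). \tag{4.1}$$

*Proof.* By scaling, assume that $V=1$. We construct a concave function of the slope and take its conjugate.

*Step 1: choice of scales.* Among the indices with $\sigma_a\ge\varepsilon$, call $a$ *regular* if $a=0$, or if $a\ge4$ and $\sigma_a\ge2^{2-2^a/4}$. The other indices contribute at most $C_n\varepsilon^{-n/2}$ to $\Phi(\varepsilon)$. This is $C_n$ times the term $a=0$.

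For each integer $j\ge0$, keep the largest regular $a$ with $2^j\varepsilon\le\sigma_a<2^{j+1}\varepsilon$, if there is one, and set $\delta_a:=2^{j-3}\varepsilon$. Let $\mathcal A$ be the set of kept indices. Larger elements of $\mathcal A$ correspond to strictly smaller $j$. Summing geometric series gives
$$\Phi(\varepsilon)\le C_n\sum_{a\in\mathcal A}2^{a(n-1)}(\delta_a/\varepsilon)^{n/2},\qquad\sum_{a'\in\mathcal A,\ a'\ge a}\delta_{a'}\le\frac{\sigma_a}4\quad(a\in\mathcal A). \tag{4.2}$$

Set $(\lambda_0,B_0):=(1/4,1)$, and set $(\lambda_a,B_a):=(2^{2^a/2},2^a/4)$ for $a\ge4$. Let $\Lambda_a:=\lambda_a2^{B_a}$. For regular indices,
$$\lambda_{a'}\ge16\Lambda_a\quad(a'>a),\qquad\rho(\Lambda_a)\ge\sigma_a-\Lambda_a2^{1-2^a}\ge\frac{\sigma_a}2. \tag{4.3}$$

*Step 2: choice of slopes.* For $a\in\mathcal A$, let $m_a:=\lceil\sqrt{\delta_a/\varepsilon}\rceil$. Since $\delta_a\ge\varepsilon/8$, we have $\delta_a/m_a^2\ge\varepsilon/16$. Consider the $(B_am_a)^n$ vectors $\mu$ with coordinates
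$$\mu_i=\lambda_a2^{j_i/m_a},\qquad j_i\in\{0,\dots,B_am_a-1\}.$$
Their geometric means $G(\mu):=\prod_i\mu_i^{1/n}$ lie in $[\lambda_a,\lambda_a2^{B_a})$. Hence there are a number $\kappa_a>0$ and a set $P_a$ of at least $B_a^{n-1}m_a^n$ of these vectors on which $\kappa_a\le G<2\kappa_a$. The sets $P_a$ are disjoint by (4.3). By (4.2), their union $P$ has at least $c_n\Phi(\varepsilon)$ elements.

Write $\mu\wedge b$ for the vector with coordinates $\min\{\mu_i,b\}$. On $\mathbb R_+^n$, define
$$R_a(\mu):=\frac{\delta_a}4\sqrt{G(\mu)/\kappa_a},\qquad h_a(\mu):=\min\{\delta_a,R_a(\mu\wedge\Lambda_a)\},\qquad h:=\sum_{a\in\mathcal A}h_a.$$
These functions are concave and nondecreasing, and $0\le h\le1/4$ by (4.2). On $P_a$, we have $h_a=R_a\in[\delta_a/4,\delta_a/2]$.

*Step 3: separation.* Let $\mu\ne\mu'$ belong to $P$, and let $\bar\mu$ be their midpoint. We show that
$$h(\bar\mu)-\frac{h(\mu)+h(\mu')}2\ge\eta_0:=\frac{\varepsilon}{12800\,n}. \tag{4.4}$$
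By concavity, it suffices to prove this for one summand of $h$.

Suppose first that $\mu,\mu'\in P_a$. Write $\mu_i=\bar\mu_i(1+z_i)$ and $\mu_i'=\bar\mu_i(1-z_i)$. For some $i$,
$$|z_i|\ge\frac{2^{1/m_a}-1}{2^{1/m_a}+1}\ge\frac1{5m_a}.$$
The arithmetic–geometric mean inequality gives
$$\frac{R_a(\mu)+R_a(\mu')}{2R_a(\bar\mu)}\le\frac1n\sum_i\frac{\sqrt{1+z_i}+\sqrt{1-z_i}}2\le1-\frac1{8n}\sum_iz_i^2.$$
Since $R_a(\bar\mu)\ge\delta_a/4$, it exceeds the average of $R_a(\mu)$ and $R_a(\mu')$ by at least $\delta_a/(800nm_a^2)\ge\eta_0$. The number $\delta_a$ exceeds that average by at least $\delta_a/2\ge\eta_0$. Thus (4.4) holds for $h_a$.

Suppose next that $\mu\in P_a$ and $\mu'\in P_{a'}$ with $a<a'$. By (4.3), $\mu\le\mu'/16$. In particular, $h_{a'}=R_{a'}$ at $\mu$, $\bar\mu$ and $\mu'$. Monotonicity and homogeneity give
$$R_{a'}(\mu)\le R_{a'}(\mu')/4,\qquad R_{a'}(\bar\mu)\ge R_{a'}(\mu')/\sqrt2.$$
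The gap for $h_{a'}$ is therefore at least $(2^{-1/2}-5/8)\delta_{a'}/4\ge\eta_0$.

*Step 4: conjugation.* For $x\in[0,1]^n$, let
$$l_\mu(x):=h(\mu)-\mu\cdot x,\qquad\psi(x):=\sup_{\mu\ge0}l_\mu(x).$$
The function $\psi$ is finite and convex. By (4.4), $\psi\ge(l_\mu+l_{\mu'})/2+\eta_0$ for distinct $\mu,\mu'\in P$.

For $\mu\in P$, let $x$ be a supergradient of $h$ at $\mu$. Monotonicity gives $x\ge0$, and concavity gives $\mu\cdot x\le h(\mu)-h(0)\le1/4$. Every $\mu_i$ is at least $1/4$, so $x\in[0,1]^n$. At this point, $\psi(x)=l_\mu(x)$.

*Step 5: the modulus.* For $b\ge0$, (4.2) and (4.3) imply
$$h(\mu)-h(\mu\wedge b)\le\sum_{a\in\mathcal A:\ \Lambda_a>b}\delta_a\le\rho(b).$$
Fix $x\ne x'$ in the cube, and set $z:=\|x-x'\|_1$. Let $b\ge0$ be a supergradient of $\omega$ at $z$, so that $\rho(b)+bz=\omega(z)$. For every $\mu\ge0$,
$$l_\mu(x')\le l_{\mu\wedge b}(x')+\rho(b)\le\psi(x)+bz+\rho(b).$$
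Hence
$$\psi(x')-\psi(x)\le\omega(\|x-x'\|_1)\le n\,\omega(\|x-x'\|/\sqrt n).$$
The cube has diameter $\sqrt n$. The lemma follows with $\phi:=\psi/n$, $\eta:=\eta_0/n$, and the affine functions $l_\mu/n$ for $\mu\in P$. $\blacksquare$

### 4.2 Lower Bound

**Theorem 3 (Matching Lower Bound).** *Let $n\ge3$, $K\ge1$ and $M\ge2^n$, and let $\omega$ be a modulus. There is a problem satisfying Assumptions 1 and 2, with $\mathcal Z_t=[0,1]^n$ and with every $v_t^\star$ having modulus $\omega$, for which the following holds. For any node sets with $|X_t|\le M$, the functions $\hat v_K=q$ and $\hat v_t=\hat T_t\hat v_{t+1}$ and some greedy policy $\hat\pi$ satisfy*
$$v_t^{\hat\pi}(x)-v_t^\star(x)=\hat v_t(x)-v_t^\star(x)\ge c_n(K-t)\,e(\omega,M)$$
*for all $t$ and $x$.*

*Proof.* We have $\Phi(e(\omega,M)/2)>M$. By (2.4), we can choose $\varepsilon=c_ne(\omega,M)\le V$ so that Lemma 3 gives $N\ge2M$.

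Let $\xi$ be uniform on $\{1,\dots,N\}$. The control is $u=(u^1,\dots,u^N)$, with each $u^s\in[0,1]^n$. Set
$$f(x,u,s):=u^s,\qquad r(x,u):=\phi(x)-\frac1N\sum_sl_s(u^s),\qquad q:=\phi.$$
Both assumptions hold. The first part of (4.1) gives $T_t\phi=\phi$, so $v_t^\star=\phi$ for all $t$.

After $u$ is eliminated, problem (2.2) separates into $N$ linear programs over simplices. Therefore,
$$\hat v_t=\phi+\sum_{k=t+1}^Kd_k,\qquad d_k:=\frac1N\sum_s\min_{x'\in X_k}(\phi-l_s)(x').$$
Choosing each $u^s$ to be a minimizing node defines a greedy policy. Its cost-to-go is given by the same formula.

By the second part of (4.1), a node can satisfy $\phi-l_s<\eta$ for at most one $s$. At least $N-M\ge N/2$ of the minima in $d_k$ are thus at least $\eta$, and the others are nonnegative. Hence $d_k\ge\eta/2$. $\blacksquare$

Take $J_t=n!$ and $M\ge(n+1)!$, and use (2.4). For $n\ge3$, Theorems 1–3 show that the optimal worst-case error over linear-convex problems on the cube with modulus $\omega$ has exact order $(K-t)\,e(\omega,M)$.

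**Remark 2.** The lower bound concerns the operator (2.2) with arbitrary nodes, and not all conceivable algorithms. Its instance has a disturbance support and an action dimension that grow with $M$. The proofs in this section remain valid for $n=2$ if $\Phi$ is defined by the first line of (2.3). We do not claim that the second line of (2.3) is sharp.

## 5. Examples

We evaluate the optimal error per stage for several moduli. Each formula for $\omega$ applies on $(0,1]$.

**Corollary 1.** *Let $n\ge3$ and $M\ge2$. In parts 2 and 3, the implied constants may also depend on $\beta$.*

1. *(Lipschitz.) If $\omega(z)=\min\{LDz,V\}$ with $LD\ge V$, and $\lambda:=1+\log_2(LD/V)$, then*
$$e(\omega,M)\asymp V\min\{1,\lambda^{2-2/n}M^{-2/n}\}.$$
2. *(Hölder.) If $\omega(z)=Vz^\beta$ with $0<\beta\le1$, then $e(\omega,M)\asymp VM^{-2/n}$.*
3. *(Logarithmic.) If $\omega(z)=V\big(1+\frac{\ln(1/z)}{1+\beta}\big)^{-\beta}$ with $\beta>0$, then*
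$$e(\omega,M)\asymp V\begin{cases}M^{-2/n},&\beta>2-2/n,\\(M^{-1}\log M)^{2/n},&\beta=2-2/n,\\M^{-\beta/(n-1)},&\beta<2-2/n.\end{cases}$$
4. *(Threshold.) For an arbitrary modulus, $e(\omega,M)=O(M^{-2/n})$ if and only if*
$$\int_0^1\omega(z)^{n/2}\Big(\log\frac1z\Big)^{n-2}\frac{dz}z<\infty.$$

*Proof.* Let $\varepsilon\le V$. In part 1, $\sigma_a=V\min\{1,2^{\lambda-2^a}\}$. This equals $V$ when $2^a\le\lambda$, and it is at most $V2^{-2^a/2}$ when $2^a\ge2\lambda$. Thus $\Phi(\varepsilon)\asymp\lambda^{n-1}(V/\varepsilon)^{n/2}$, which gives the claim.

In part 2, the series $\sum_a2^{a(n-1)}\sigma_a^{n/2}$ converges. Hence $\Phi(\varepsilon)\asymp(V/\varepsilon)^{n/2}$.

In part 3, differentiation shows that $\omega$ is concave, and $\sigma_a\asymp V2^{-a\beta}$. The largest index $A$ in (2.3) satisfies $2^A\asymp(V/\varepsilon)^{1/\beta}$, and
$$\Phi(\varepsilon)\asymp(V/\varepsilon)^{n/2}\sum_{a\le A}2^{a(n-1-\beta n/2)}.$$
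In the three cases, this has order $(V/\varepsilon)^{n/2}$, $(V/\varepsilon)^{n/2}\log(2V/\varepsilon)$ and $(V/\varepsilon)^{(n-1)/\beta}$, respectively. Inverting gives the rates.

For part 4, $e(\omega,M)=O(M^{-2/n})$ holds exactly when $\varepsilon^{n/2}\Phi(\varepsilon)$ stays bounded as $\varepsilon\downarrow0$. This is equivalent to convergence of $\sum_a2^{a(n-1)}\sigma_a^{n/2}$. Splitting the integral at the points $2^{1-2^a}$ and using monotonicity of $\omega$ shows that it converges exactly when this series does. $\blacksquare$

Part 1 and Theorem 1 give (1.2). For $n\le2$, the same computations give the rate $M^{-2/n}$ for Hölder moduli. For Lipschitz moduli, they give $e(\omega,M)\le C_nV\lambda(\log2\lambda)^{n-1}M^{-2/n}$. By Remark 2, this last bound is optimal for $n=2$ up to the factor $\log2\lambda$.

## 6. Conclusions

We have given a node selection rule for Yang's approximate Bellman operator and determined its error for every modulus of continuity. In dimension at least three, no other choice of nodes has a better worst-case order. The Lipschitz constant enters only through the factor $\lambda^{2-2/n}$, and an integral condition much weaker than Hölder continuity characterizes the rate $M^{-2/n}$. The dimensional constants in our analysis are large. Reducing them, and closing the remaining gap in dimension two, are left open.

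## Appendix A. Proof of Lemma 2

Fix a type and the penalties in Step 2, and write $a:=a_i$. By (3.2), $F(y^{\{i\}})\le F(y)+\omega(y_i)$. If $y$ attains $H(b)$, then for every $b'\ge b$,
$$H(b')\le F(y^{\{i\}})\le H(b)+\omega(y_i)-by_i\le H(b)+\rho(b).$$
Step 3 uses the $2^a+2$ values $H(b_k)$ with $2^a-3\le k\le2^{a+1}-2$. By (2.1), their total increase is at most
$$\rho(b_{2^a-3})\le\omega(2^{3-2^a})\le4\sigma_a.$$
Let $R$ be the number of jumps of the nondecreasing sequence $\lfloor H(b_k)/\tau\rfloor$. Then $R\le\min\{2^a+1,\,4\sigma_a/\tau+1\}$. We have $4\sigma_a/\tau=128\cdot2^a\theta_i$, and (3.3) gives $2^a\theta_i\ge1/16$. Hence
$$R+1\le160\cdot2^a\min\{1,\theta_i\}.$$

At most $2R+1$ levels are marked, and each produces at most $2m_i+3$ outputs. All jumps can be located by repeatedly bisecting those index intervals whose endpoint values differ. This takes at most $2+R(a+1)$ evaluations of $H$.

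There are at most $\prod_{j\ne i}4m_j2^{a_j}$ choices in Step 2. Since $i$ minimizes $\theta_i$, the number of outputs of one type is at most
$$C_n\min\{1,\theta_1,\dots,\theta_n\}\prod_j2^{a_j}m_j. \tag{A.1}$$
The number of problems solved is at most $C_n(A+1)$ times (A.1). It remains to sum (A.1) over all types.

Observe that $2^{a_j}m_j=\theta_j^{-1/2}\sqrt{2^{a_j}\sigma_{a_j}/\varepsilon}$. Up to the factor $C_n$, the sum is
$$\sum_{a_1,\dots,a_n\le A}W(a_1,\dots,a_n)\prod_j\sqrt{2^{a_j}\sigma_{a_j}/\varepsilon},\qquad W:=\sum_{m_1,\dots,m_n}\frac{\min\{1,\theta_1,\dots,\theta_n\}}{\sqrt{\theta_1\cdots\theta_n}}. \tag{A.2}$$
For fixed $a_j$, the values of $\theta_j$ form a geometric progression of ratio $4$, bounded below by $2^{-a_j-4}$.

Suppose that $n\ge3$. Start with weights $\nu_j=1/n$. Add $1/(4n)$ at an index where $a_j$ is largest, and subtract $1/(4n)$ at another index where $a_j$ is smallest. The weights are positive, sum to one, and are at most $5/12<1/2$. Bounding the minimum by $\prod_j\theta_j^{\nu_j}$ and summing geometric series gives
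$$W\le C_n\prod_j2^{a_j(1/2-\nu_j)}.$$
Let $\alpha_a:=2^{a(1-1/n)}\sqrt{\sigma_a/\varepsilon}$ and $d:=\max_ja_j-\min_ja_j$. The summand in (A.2) is at most
$$C_n2^{-d/(4n)}\prod_j\alpha_{a_j}\le C_n2^{-d/(4n)}\sum_j\alpha_{a_j}^n.$$
When one $a_j$ and $d$ are fixed, there are at most $(2d+1)^{n-1}$ choices of the other indices. The series $\sum_d(2d+1)^{n-1}2^{-d/(4n)}$ converges. Therefore (A.2) is at most $C_n\sum_{a\le A}\alpha_a^n=C_n\Phi(\varepsilon)$.

Suppose that $n\le2$. For any geometric progression of ratio $4$ and any $z>0$,
$$\sum_\theta\frac{\min\{z,\theta\}}{\sqrt\theta}\le4\sqrt z.$$
For $n=1$, this gives $W\le4$. For $n=2$, summing first over $\theta_2$ with $z=\min\{1,\theta_1\}$ gives
$$W\le4\sum_{\theta_1}\min\{1,\theta_1^{-1/2}\}\le C_n(a_1+1).$$
By symmetry, $W\le C_n\sqrt{(a_1+1)(a_2+1)}$. In both cases, (A.2) is at most $C_n\Phi(\varepsilon)$. $\blacksquare$
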